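# A short proof of the tightness of the quadratic convex reformulation for linear on–off constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Li and Jiang introduced a quadratic convex reformulation of quadratic programs with a positive definite quadratic term and linear on–off constraints. Their main theorem states that, with the best parameters, its continuous relaxation is at least as tight as that of the best second-order cone reformulation of Zheng, Sun, Li and Cui. We give a short, self-contained proof. Completing a square places the quadratic objective between the conic objective and a convex minorant, and a single choice of parameters makes the three minima equal. The proof recovers the published parameter formula wherever the optimal relaxed indicator is positive. It also covers zero indicators, where we show that the published formula can fail. Finally, we prove that the two best bounds are equal.

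*Keywords:* Integer programming; Quadratic convex reformulation; On–off constraint; Perspective function

## 1. Introduction

We consider the mixed-integer quadratic program

$$
\begin{aligned}
(\mathrm P)\quad \min_{x,y}\ \ & f\triangleq x^TQx+c^Tx+h^Ty\\
\text{s.t.}\ \ & a_i-b_iy_i\le A_ix,\quad i=1,\dots,m,\\
& Bx+Dy\le d,\quad x\in\mathbb R^n,\quad y\in\{0,1\}^m,
\end{aligned}
$$

where $Q$ is symmetric positive definite, $b\ge0$, and $A_i$ is the $i$th row of $A$. Setting $y_i=1$ loosens the $i$th constraint by $b_i$ at cost $h_i$. We assume that the continuous relaxation of (P) is feasible, since otherwise every bound below is $+\infty$.

Zheng, Sun, Li, and Cui (2012) strengthened this relaxation with second-order cone constraints. Hsia, Wu, and Li (2014) proposed a reformulation whose constraints are all linear. Wu, Li, and Jiang (2019), cited below as WLJ, enlarged the latter family. Their main result, Proposition 7 with Corollary 2, is that the enlarged family gives a bound at least as good as the conic one. The proof passes to an auxiliary fractional problem, compares three blocks of partial derivatives, and then compares objective values. The closest earlier argument is that of Wu, Sun, Li, and Zheng (2015, Theorem 5) for semicontinuous variables, which follows the same plan. Both calculations divide by the optimal relaxed indicator $y_i^*$, so neither covers $y_i^*=0$.

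Our aim is to replace these calculations by one scalar identity. It gives a chain $\ell_t\le f_t\le F$, where $F$ is the conic objective, $f_t$ is an objective in the family of WLJ, and $\ell_t$ is convex. We choose $t$ so that $\ell_t$ never falls below the minimum of $F$. The optimal value, the optimal solutions and the parameter formula can then be read off the chain. No partial derivative is calculated, and no constraint qualification or duality theorem is used.

One clause of the published proposition has to change. The parameters it prescribes when $y_i^*=0$ can give a strictly weaker bound (Example 1). We prove the proposition with that clause corrected, and we prove its corollary exactly as stated.

Several ingredients are known. The linear functions in $\ell_t$ are the perspective cuts of Frangioni and Gentile (2006). The parametrization of $f_t$, and the principle that a common gradient transfers optimality, come from Wu et al. (2015) and WLJ. Shifting the denominator of a perspective function is a standard regularization (see, e.g., Grossmann & Lee, 2003). In related work, Frangioni, Furini, and Gentile (2017) recover the perspective bound for semicontinuous variables from dual multipliers, and Dong, Chen, and Linderoth (2015) study the choice of perspective weights as a saddle-point problem.

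Section 2 states the two reformulations, and Section 3 writes them in common variables. Section 4 proves the theorem. Section 5 gives the example and the reverse inequality, and Section 6 concludes.

*Notation:* We write $\operatorname{val}(\cdot)$ for an optimal value. A bar over a problem means that $y\in\{0,1\}^m$ is relaxed to $y\in[0,1]^m$. Sums and indexed constraints run over $i=1,\dots,m$. We use the convention $0/0=0$.

## 2. Related reformulations

In this section, we recall the two families to be compared. In the reduced form used by WLJ, the conic reformulation is

$$
\begin{aligned}
(\mathrm{P1R}(\theta))\quad \min_{x,y,z,\phi}\ \ & f_{1r}\triangleq f+\sum_i\theta_i\big[(a_iy_i-z_i)^2+2A_ix\,(a_iy_i-z_i)+\phi_i-a_i^2y_i\big]\\
\text{s.t.}\ \ &(a_i-b_i)y_i\le z_i\le a_iy_i,\qquad a_i\le A_ix-z_i+a_iy_i,\\
& z_i^2\le\phi_iy_i,\quad \phi_i\ge0,\quad Bx+Dy\le d,\quad y\in\{0,1\}^m .
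\end{aligned}
$$

The reformulation of WLJ, with its auxiliary variable renamed $p$, is

$$
\begin{aligned}
(\mathrm P_q(u,v,w))\quad \min_{x,y,p}\ \ & f_q\triangleq f+\sum_i q_i\\
\text{s.t.}\ \ & A_ix-a_i\le p_i\le A_ix-a_i+b_iy_i,\qquad p_i\ge0,\\
& Bx+Dy\le d,\quad y\in\{0,1\}^m,
\end{aligned}
$$

where

$$
\begin{aligned}
q_i={}&v_iy_i^2+u_ip_i^2+w_iA_ix\,y_i-u_iA_ix\,p_i-w_iy_ip_i-w_iA_ix\\
&+(a_iu_i+w_i)p_i-(v_i+a_iw_i)y_i+a_iw_i .
\end{aligned}
$$

The best bounds of the two families, problems (16) and (39) in WLJ, are

$$
\begin{aligned}
\beta_1&=\sup\{\operatorname{val}(\overline{\mathrm{P1R}}(\theta))\mid f_{1r}\text{ is convex}\},\\
\beta_q&=\sup\{\operatorname{val}(\overline{\mathrm P}_q(u,v,w))\mid u\ge0,\ f_q\text{ is convex}\}.
\end{aligned}
$$

The theorem to be proved is $\beta_q\ge\beta_1$, together with a description of the parameters.

## 3. Change of variables

In this section, we put both relaxations on one polyhedron. Set

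$$
s_i=A_ix-a_i,\qquad r_i=a_iy_i-z_i,\qquad p_i=s_i+r_i .
$$

For fixed $(x,y)$, each of $z,r,p$ determines the other two by an affine map. The relation between $p$ and $z$ is the one by which WLJ pass from $(\mathrm P_q)$ to their form $(\mathrm P'_q)$, so we identify these two problems. In the variables $\xi=(x,y,r)$, the linear constraints of either relaxation on $\xi$ define

$$
X=\{\xi\mid Bx+Dy\le d,\ \ 0\le y_i\le1,\ \ 0\le r_i\le b_iy_i,\ \ p_i\ge0\}.
$$

Since $r_i=p_i-A_ix+a_i$, collecting the terms of $q_i$ by $u_i$, $v_i$ and $w_i$ gives

$$
q_i=u_ip_ir_i+(1-y_i)(w_ir_i-v_iy_i). \tag{1}
$$

For the conic problem, define

$$
g=f+\sum_i\theta_i(p_i^2-s_i^2)=f+\sum_i\theta_i(2p_ir_i-r_i^2),
\qquad F=g+\sum_i\theta_i\frac{r_i^2}{y_i}. \tag{2}
$$

**Proposition 1.** *The function $f_{1r}$ is convex if and only if $g$ is convex, which holds if and only if*

$$
\theta\ge0\quad\text{and}\quad Q-A^T\mathrm{Diag}(\theta)A\succeq0. \tag{3}
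$$

*Under (3), minimizing over $\phi$ turns $(\overline{\mathrm{P1R}}(\theta))$ into the problem of minimizing $F$ over $X$.*

**Proof.** Put $\psi_i=\phi_i+2a_ir_i-a_i^2y_i$. The bracket in $f_{1r}$ is $r_i^2+2s_ir_i+\psi_i$, so $f_{1r}=g+\sum_i\theta_i\psi_i$, and the last sum is linear. In the variables $(x,y,p)$, the quadratic part of $g$ is
$$x^T(Q-A^T\mathrm{Diag}(\theta)A)x+\sum_i\theta_ip_i^2.$$
This proves the first statement. On $X$, the constraints on $\phi_i$ say $\psi_i\ge r_i^2/y_i$. This includes the case $y_i=0$, where $r_i=z_i=0$. As $\theta\ge0$, taking equality is optimal. □

## 4. Tightness of the reformulation

In this section, we fix $\theta$ satisfying (3) and prove the theorem. For $t\in\mathbb R^m$, let $f_t$ denote $f_q$ with the parameters

$$
u_i=2\theta_i,\qquad v_i=\theta_it_i^2,\qquad w_i=2\theta_it_i. \tag{4}
$$

**Proposition 2.** *Suppose that $f_{1r}$ is convex for $\theta$. There is a vector $t$ with $0\le t\le b$ for which the parameters (4) have the following properties.*

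*(a) The objective $f_t$ is convex.*

*(b) If $(x^*,y^*,z^*,\phi^*)$ is optimal for $(\overline{\mathrm{P1R}}(\theta))$, then the corresponding point $\xi^*$ is optimal for $(\overline{\mathrm P}_q(u,v,w))$.*

*(c) $\operatorname{val}(\overline{\mathrm P}_q(u,v,w))=\operatorname{val}(\overline{\mathrm{P1R}}(\theta))$.*

*(d) For every solution as in (b) and every $i$ with $y_i^*>0$,*
$$
v_i=\theta_i\Big(a_i-\frac{z_i^*}{y_i^*}\Big)^2,\qquad w_i=2\theta_i\Big(a_i-\frac{z_i^*}{y_i^*}\Big).
$$

**Proof.** *Step 1: completing the square.* For $\eta>0$, and also for $r_i=\eta=0$,

$$
\frac{r_i^2}{\eta}=2t_ir_i-t_i^2\eta+\frac{(r_i-t_i\eta)^2}{\eta}. \tag{5}
$$

Let $\ell_t=g+\sum_i\theta_i(2t_ir_i-t_i^2y_i)$, which is convex by Proposition 1. Substituting (4) into (1), and taking $\eta=y_i$ in (5), we obtain

$$
f_t=\ell_t+\sum_i\theta_i(r_i-t_iy_i)^2,\qquad
F=\ell_t+\sum_i\theta_i\frac{(r_i-t_iy_i)^2}{y_i}. \tag{6}
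$$

The first identity holds everywhere and proves (a) for every $t$. The second holds on $X$. Since $y_i\le1$, we have $\ell_t\le f_t\le F$ on $X$.

*Step 2: choosing $t$.* Let $F^*=\inf_XF$ and $C=\sum_i\theta_ib_i^2$. We find $t$ with $\ell_t\ge F^*$ on $X$. For $\varepsilon>0$, put

$$
F_\varepsilon=g+\sum_i\theta_i\frac{r_i^2}{y_i+\varepsilon}.
$$

On $X$ we have $F_\varepsilon\ge f-C$ by (2). As $Q\succ0$ and $y,r$ are bounded, $F_\varepsilon$ has a minimizer $\xi^\varepsilon$ on $X$. Moreover, $r_i\le b_iy_i$ gives $0\le F-F_\varepsilon\le\varepsilon C$ on $X$.

Take $t_i=r_i^\varepsilon/(y_i^\varepsilon+\varepsilon)\in[0,b_i]$. By (5) with $\eta=y_i+\varepsilon$,

$$
F_\varepsilon=\ell_t-\varepsilon\sum_i\theta_it_i^2+\sum_i\theta_i\frac{\big(r_i-t_i(y_i+\varepsilon)\big)^2}{y_i+\varepsilon}.
$$

The last sum vanishes at $\xi^\varepsilon$ and is smooth and nonnegative near it, so its gradient there is zero. Thus the first-order optimality condition for $F_\varepsilon$ on the convex set $X$ also holds for $\ell_t$ at $\xi^\varepsilon$. Since $\ell_t$ is convex, every $\xi\in X$ satisfies

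$$
\ell_t(\xi)\ge\ell_t(\xi^\varepsilon)\ge F_\varepsilon(\xi^\varepsilon)\ge F^*-\varepsilon C .
$$

Let $\varepsilon\to0$ along a sequence on which these vectors $t$ converge. The limit $t$ satisfies $\ell_t\ge F^*$ on $X$.

*Step 3: reading off the result.* We now have

$$
F^*\le\ell_t\le f_t\le F\qquad\text{on }X .
$$

Taking infima gives (c). At a minimizer $\xi^*$ of $F$ all three inequalities are equalities, which gives (b). By (6), the equality $F(\xi^*)=\ell_t(\xi^*)$ forces $t_i=r_i^*/y_i^*=a_i-z_i^*/y_i^*$ whenever $\theta_iy_i^*>0$. If $\theta_i=0$, then $v_i=w_i=0$. This gives (d). □

Taking the supremum over $\theta$ in (c) yields Corollary 2 of WLJ.

**Corollary 1.** $\beta_q\ge\beta_1$.

For an optimal $\theta$, parts (a)–(c) are the three conclusions of Proposition 7 of WLJ. Part (d) shows that our parameters agree with theirs at every index with $y_i^*>0$.

Step 2 can also be viewed as a minimax statement. By (6), $F=\max_{0\le t\le b}\ell_t$ on $X$, and $\ell_t(\xi)$ is convex in $\xi$ and concave in $t$. The step exchanges this maximum with the infimum over $X$, so it could be replaced by an appeal to the theorem of Sion (1958). The argument above does not rely on that theorem.

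## 5. Zero indicators and the reverse inequality

In this section, we show that Proposition 2 cannot hold with the published choice at $y_i^*=0$, and that Corollary 1 is never strict. Neither fact is needed in Section 4.

When $y_i^*=0$, WLJ prescribe $v_i=\theta_ia_i^2$ and $w_i=2\theta_ia_i$, that is, $t_i=a_i$.

**Example 1.** Consider

$$
\min\{x^2+2x+2y\mid -2y\le x,\ y\in\{0,1\}\}.
$$

Here $a=0$, $b=2$ and $x=p-r$, and (3) means $0\le\theta\le1$. For $\theta=1$,

$$
F=p^2+2p+\frac{(r-y)^2}{y}+y .
$$

The origin is the unique minimizer on $X$, with value $0$. The origin has value $0$ for every $\theta$, so $\theta=1$ attains $\beta_1$.

The published choice $t=0$ gives $f_t=p^2+2p+r^2-2r+2y$. At the feasible point $p=0$, $r=\frac12$, $y=\frac14$, this equals $-\frac14$. Hence (b) and (c) both fail for that choice. The choice $t=1$ works, since then $\ell_t=p^2+2p+y\ge0$ on $X$.

We turn to the reverse inequality. The choice of $\theta$ below is that of Wu et al. (2015, Theorem 4). The on–off setting needs one further step, which removes the term $u_ip_ir_i$.

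**Proposition 3.** *If $f_q$ is convex for $(u,v,w)$, then some $\theta$ satisfying (3) has $\operatorname{val}(\overline{\mathrm P}_q(u,v,w))\le\operatorname{val}(\overline{\mathrm{P1R}}(\theta))$.*

**Proof.** By (1), the quadratic part of $f_q$ in the variables $(x,y,p)$ is

$$
x^TQx+\sum_i\big[(u_ip_i-w_iy_i)(p_i-A_ix)+v_iy_i^2\big],
$$

and it is nonnegative everywhere. Taking $x=0$ shows that $v_i\ge0$, and that $w_i=0$ if $v_i=0$. Put $\theta_i=w_i^2/(4v_i)$. Taking $p=0$ and $y_i=-w_iA_ix/(2v_i)$ gives $x^TQx\ge\sum_i\theta_i(A_ix)^2$. Hence (3) holds.

Given $\xi=(x,y,r)\in X$, let $r_i'=\max\{-s_i,0\}$, so that $p_i'=\max\{s_i,0\}$. Then $0\le r_i'\le r_i$, the point $\xi'=(x,y,r')$ lies in $X$, and $p_i'r_i'=0$. The arithmetic–geometric mean inequality gives $w_ir_i'-v_iy_i\le\theta_i(r_i')^2/y_i\le\theta_ir_i^2/y_i$. By (1) and (2),

$$
f_q(\xi')\le f+\sum_i\theta_i(1-y_i)\frac{r_i^2}{y_i}
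=F(\xi)-2\sum_i\theta_ip_ir_i\le F(\xi).
$$

Taking the infimum over $\xi\in X$ finishes the proof. □

**Corollary 2.** $\beta_q=\beta_1$.

## 6. Conclusions

For problem (P) with $Q\succ0$ and $b\ge0$, the tightness theorem of WLJ follows from the identities (6) and a single choice of perspective cuts. The same argument recovers the published parameters at positive indicators and proves that suitable parameters exist at zero indicators. The best quadratic bound and the best conic bound coincide, so the quadratic reformulation obtains exactly the conic bound with linear constraints alone.

## References

Dong, H., Chen, K., & Linderoth, J. (2015). Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

Frangioni, A., Furini, F., & Gentile, C. (2017). Improving the approximated projected perspective reformulation by dual information. *Operations Research Letters, 45*, 519–524.

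Frangioni, A., & Gentile, C. (2006). Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming, 106*, 225–236.

Grossmann, I. E., & Lee, S. (2003). Generalized convex disjunctive programming: Nonlinear convex hull relaxation. *Computational Optimization and Applications, 26*, 83–100.

Hsia, Y., Wu, B., & Li, D. (2014). New reformulations for probabilistically constrained quadratic programs. *European Journal of Operational Research, 233*, 550–556.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics, 8*, 171–176.

Wu, B., Li, D., & Jiang, R. (2019). Quadratic convex reformulation for quadratic programming with linear on–off constraints. *European Journal of Operational Research, 274*, 824–836.

Wu, B., Sun, X., Li, D., & Zheng, X. (2015). Tight MIQP reformulations for semi-continuous quadratic programming: Lift-and-convexification approach. arXiv:1507.05708.

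Zheng, X., Sun, X., Li, D., & Cui, X. (2012). Lagrangian decomposition and mixed-integer quadratic programming reformulations for probabilistically constrained quadratic programs. *European Journal of Operational Research, 221*, 38–48.
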